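\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\dop}{\mathrm{d}}
\renewcommand{\Re}{\mathbf{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\parens}[1]{\left({#1}\right)}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Optimal error probability of tests for\\ scalar ergodic diffusions plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest sum of error probabilities in testing the diffusion coefficient of a scalar ergodic diffusion from $n$ noisy observations, with step $h\to0$ and horizon $T=nh\to\infty$. The coefficients are smooth, bounded and non-degenerate, the drift is a dissipative nuisance, and the noise is regular, for instance Gaussian.
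For every design, a Feynman--Kac functional gives the optimal exponent up to constant factors and a term $O(T+\log(1/h))$. If $T\ge h^{-1/4}$, the exponent is asymptotic to $T$ times a ground state energy, provided that this energy diverges and is $o(h^{-1/2})$. The noise enters only through its Fisher information.

We apply this to the Ornstein-Uhlenbeck test of Nakakita and Uchida, where the null constants cover the range of the alternative coefficient. If $T\ge h^{-1/4}$, no test has total error below $\exp(-Cnh^{5/6})$, and the power $5/6$ is sharp. In their one-dimensional simulation model, the optimal exponent has the order $\min\{Th^{-1/6},\,h^{-1/4}+Th^{-1/10}\}$, and we find its exact constant for $T\ge h^{-1/4}$.
\end{abstract}

\section{Introduction}

Let the latent process solve the one-dimensional stochastic differential equation
\begin{align*}
\dop X_t=b(X_t)\dop t+a(X_t)\dop w_t,\qquad X_0=0,
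\end{align*}
where $w$ is a Wiener process. The data are
\begin{align*}
Y_i=X_{ih}+\epsilon_i,\qquad i=0,\ldots,n,
\end{align*}
where the $\epsilon_i$ are i.i.d.\ and independent of $w$, $h=h_n\to0$, and $T=nh\to\infty$. We test hypotheses on $a$ and treat $b$ as a nuisance.

For this scheme, \citet{NU18} extend the likelihood-ratio-type, Rao-type and Wald-type tests of \citet{KU14} and prove their consistency. Their main application asks whether $a$ depends on the state, that is, whether an Ornstein-Uhlenbeck process suffices. Under an alternative, their likelihood-ratio-type statistic grows like the number $k_n=nh^{1/\tau}$ of local means, where $\tau\in(1,2)$. By analogy with independent sampling \citep{C52}, one would expect that consistency can be improved to a bound $\exp(-ck_n)$ on both error probabilities, and that a better test reaches $\exp(-cnh^{1/2})$. We find how much improvement is in fact possible.

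Optimality under noise has mostly been studied for local alternatives. For a deterministic volatility and Gaussian noise, \citet{GJ01} prove local asymptotic normality, and \citet{R11} proves equivalence to a Gaussian shift in the square root of the volatility. \citet{VD12} construct model checks under noise. Without noise, \citet{MRS23} control both errors non-asymptotically for constant coefficients, and \citet{BR26} find sharp separation rates against time-dependent volatility. On the exponential scale, \citet{GK08} obtain error exponents for the drift of continuously observed Ornstein-Uhlenbeck-type processes, and \citet{KO12} study large deviations of realised volatility. We know of no earlier optimal error exponent for a state-dependent coefficient observed with noise. In that model the data are neither Markov nor Gaussian, and the state at which $a$ must be evaluated is hidden.

We assume that the coefficients are smooth, bounded and non-degenerate, that the drift is dissipative, and that the noise is regular with Fisher information $J$. Two coefficients $a_0$ and $a_1$ are then separated at the local rate
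\begin{align*}
\frac14\sqrt{\frac Jh}\parens{\sqrt{a_1(x)}-\sqrt{a_0(x)}}^2 .
\end{align*}
The total error is not governed by the ergodic average of this rate. It is governed by rare paths that remain where the rate is small, as in the theory of \citet{DV75}. Theorems \ref{order} and \ref{exact} make this precise with no non-degeneracy condition on the set where $a_0=a_1$, and with no separation at infinity.

The Ornstein-Uhlenbeck test needs this generality. If the null constants cover the range of the alternative, the least favourable null matches the alternative where it is flattest, and that place may move to infinity with $n$. For $T\ge h^{-1/4}$, the optimal exponent is therefore $O(nh^{5/6})$ for every alternative in our class. This is $o(k_n)$ for $\tau>6/5$, and \citet{NU18} use $\tau=1.9$. In their one-dimensional simulation model the exponent has three regimes, of orders $nh^{5/6}$, $h^{-1/4}$ and $nh^{9/10}$. In the middle regime, a longer record does not improve its order.

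Section 2 lists the notation and assumptions. Section 3 states the general theorems and composes the test. Section 4 treats the Ornstein-Uhlenbeck test, Section 5 concludes, and Section 6 contains the proofs.

\section{Notation and assumption}

Fix a large constant $M$. The sets $\cA_0,\cA_1$ of diffusion coefficients and the set $\cB$ of drifts are non-empty and satisfy the following conditions.
\begin{enumerate}
\item[(A1)] Each $a\in\cA_0\cup\cA_1$ is of class $C^2$, with $M^{-1}\le a\le M$ and $|a'|\vee|a''|\le M$.
\item[(A2)] Each $b\in\cB$ is of class $C^1$, with $|b(0)|\vee|b'|\le M$ and $xb(x)\le M-x^2/M$.
\item[(A3)] For $u\in(0,1)$, each $\cA_i$ contains a $u$-net in the supremum norm with at most $Mu^{-M}$ elements.
\end{enumerate}
For the noise we assume one of the next two conditions, and call this assumption (N).
\begin{enumerate}
\item[(N1)] The noise has a known density $f$ with mean zero and fourth moment at most $M$, and
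\begin{align*}
\int\sqrt{f(y)f(y-t)}\,\dop y\ge e^{-Mt^2}\qquad\text{for all }t\in\Re .
\end{align*}
Then $\sqrt f\in H^1(\Re)$, and we put $J:=\int (f')^2/f<\infty$.
\item[(N2)] The noise law is unknown. It ranges over all centred laws with variance in $[M^{-1},\bar\Lambda]$ and fourth moment at most $M$, where $M^{-1}\le\bar\Lambda\le\sqrt{M/3}$. We let $f$ be the density of $N(0,\bar\Lambda)$ and put $J:=1/\bar\Lambda$.
\end{enumerate}

\begin{remark}
Condition (A3) holds for Lipschitz parametrisations over compact subsets of a Euclidean space. Condition (N1) holds for Gaussian, logistic and Laplace noise, and for Student noise with more than four degrees of freedom. No condition such as $k_n\Delta_n^2\to0$ in \citet{NU18} is imposed.
\end{remark}

Our notation is as follows.
\begin{enumerate}
\item $\eta:=\sqrt{h/J}$ and $\Xi:=\cA_0\times\cA_1\times\cB$.
\item For $\vartheta=(a_0,a_1,b)\in\Xi$, suppressing $\vartheta$ on the left,
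\begin{align*}
V:=\parens{\sqrt{a_1}-\sqrt{a_0}}^2,\qquad U^b:=\frac{b^2}{2(a_0\vee a_1)^2},\qquad U:=U^b+\frac{V}{4\eta}.
\end{align*}
\item $G_a$ solves $G_a'=a(G_a)$ with $G_a(0)=0$. For a locally bounded $W\ge0$,
\begin{align*}
F(a,W):=-\log\E\exp\parens{-\int_0^TW(G_a(w_t))\dop t}.
\end{align*}
\item For a non-zero, compactly supported Lipschitz function $\phi$,
\begin{align*}
\cQ(a,W;\phi):=\frac{\int\parens{\frac12a^2(\phi')^2+W\phi^2}a^{-1}\dop x}{\int\phi^2a^{-1}\dop x},\qquad
\lambda(a,W):=\inf_\phi\cQ(a,W;\phi).
\end{align*}
Thus $\lambda(a,W)$ is the ground state energy of $-\frac12\partial^2+W\circ G_a$ on $L^2(\Re)$.
\item $F_n:=\inf_{\vartheta\in\Xi}\min_{i=0,1}F(a_i,U)$ and $\lambda_n:=\inf_{\vartheta\in\Xi}\lambda(a_0,U)$.
\item $c$ and $C$ are positive constants that depend on neither $n$ nor $\vartheta$. We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$ for large $n$, and $u_n\sim v_n$ if $u_n/v_n\to1$.
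\end{enumerate}

\section{Theorems and composition of the test}

The testing problem is
\begin{align*}
H_0&\colon a\in\cA_0,\\
H_1&\colon a\in\cA_1.
\end{align*}
Under both hypotheses, $b$ ranges over $\cB$ and the noise is as in (N). The smallest total error of a randomised test $\varphi$ is
\begin{align*}
R_n:=\inf_\varphi\parens{\sup_{H_0}\E[\varphi]+\sup_{H_1}\E[1-\varphi]}.
\end{align*}

\subsection{Optimal error probability}

\begin{theorem}\label{order}
Under (A1)--(A3) and (N), for all large $n$,
\begin{align*}
cF_n-C\parens{T+\log(1/h)}\le-\log R_n\le C(F_n+T).
\end{align*}
\end{theorem}

For long horizons the exponent can be found exactly.

\begin{theorem}\label{exact}
Under (A1)--(A3) and (N), suppose that $T\ge h^{-1/4}$, $\lambda_n\to\infty$ and $\lambda_n\sqrt h\to0$. Then
\begin{align*}
-\log R_n\sim T\lambda_n .
\end{align*}
\end{theorem}

\begin{remark}
If $|a_1-a_0|$ is bounded away from zero uniformly, then $F_n\asymp T/\eta$, and Theorem \ref{order} gives the expected order $nh^{1/2}$. Theorem \ref{exact} concerns hypotheses that touch or approach each other. It also shows that the whole class (N2) has the same exponent as known Gaussian noise of variance $\bar\Lambda$.
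\end{remark}

\subsection{Composition of the test}\label{test}

The test uses blockwise spectral statistics in the manner of \citet{R11}, and combines pairwise tests over nets as in \citet{LC73} and \citet{B83}. It does not use the drift. Fix $\delta\in(0,1/10)$. A large integer $L$ and a small $r\in(0,1]$ are chosen from $\delta$ in the proof of Lemma \ref{upper}.

Put $p:=\lceil L\eta/h\rceil$, $\Delta:=ph$ and $k:=n/p$. For $0\le j<k$, block $j$ consists of $Y_{jp+1},\ldots,Y_{jp+p}$. Since $n/p^2\to\infty$, the data can be split exactly into blocks of lengths $p$ and $p+1$. All our estimates hold for both lengths, so we write as if $p$ divided $n$.

Let $\Sigma$ be the covariance matrix, at times $h,\ldots,ph$, of a Brownian bridge on $[0,\Delta]$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by $(1,\ldots,1)$ and $(1,2,\ldots,p)$. Denote the $L^2$ largest eigenvalues of $\Pi\Sigma\Pi$ by $\nu_1\ge\nu_2\ge\cdots$, with orthonormal eigenvectors $g_l$.

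Under (N1), approximate $-f'/(Jf)$ in $L^2(f)$ to obtain $\psi\in C_c^\infty(\Re)$ with
\begin{align*}
\E\psi'(\epsilon_1)=1,\qquad \Lambda:=\mathrm{Var}\,\psi(\epsilon_1)\in[1/J,(1+\delta)/J],
\end{align*}
and set $\hat\Lambda_j:=\Lambda$. Under (N2), take $\psi(y):=y$ and $\Lambda:=\mathrm{Var}\,\epsilon_1$. In this case $\hat\Lambda_j$ is the sample variance of block $j-1$ clipped to $[M^{-1},\bar\Lambda]$, and $\hat\Lambda_0:=\bar\Lambda$. In both cases $\hat x_j$ is the mean of block $j-1$, with $\hat x_0:=0$, and
\begin{align*}
Z_j^{(l)}:=\sum_{i=1}^pg_l^{(i)}\psi(Y_{jp+i}-\hat x_j),\qquad l\le L^2 .
\end{align*}

By truncating and normalising $y^2-1$, choose a smooth even function $\varsigma$ that is non-decreasing on $[0,\infty)$ and eventually constant, and that satisfies
\begin{align*}
\E\varsigma(N)=0,\qquad\E[N\varsigma'(N)]=2,\qquad\E\varsigma(N)^2\le2(1+\delta)
\end{align*}
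for a standard normal $N$. With $s_l^2:=\theta^4\nu_l+\Lambda$ and $\gamma_l:=2\theta^3\nu_l/s_l^2$, define the bounded score
\begin{align*}
\Psi(y;\theta,\Lambda):=\frac{L}{\sum_l\gamma_l^2}\sum_l\gamma_l\,\varsigma(y^{(l)}/s_l).
\end{align*}
Take $\sqrt h$-nets of $\cA_0$ and $\cA_1$ from (A3). For net points $\tilde a_0,\tilde a_1$, put $\theta_j:=\frac12(\sqrt{\tilde a_1}+\sqrt{\tilde a_0})(\hat x_j)$, and let $t_j$ be $\frac12(\sqrt{\tilde a_1}-\sqrt{\tilde a_0})(\hat x_j)$ clipped to $[-\sqrt r,\sqrt r]$. Set
\begin{align*}
S(\tilde a_0,\tilde a_1):=\sum_{j=0}^{k-1}S_j,\qquad S_j:=t_j\Psi(Z_j;\theta_j,\hat\Lambda_j).
\end{align*}
We reject $H_0$ if $\max_{\tilde a_1}\min_{\tilde a_0}S(\tilde a_0,\tilde a_1)>0$. This test attains the left bound of Theorem \ref{order}, and it attains the exponent of Theorem \ref{exact} up to the factor $1-9\delta$.

\section{Ornstein-Uhlenbeck test}

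We now specialise the hypotheses, taking $M$ large enough for (A1)--(A3) to hold.
\begin{enumerate}
\item[(OU)] $\cA_1=\{a\}$, where $a$ satisfies (A1). The set $\cA_0$ consists of the constants $\sigma$ in a compact subinterval of $(0,\infty)$ that contains the range of $a$. The drifts are $\beta^{(1)}x+\beta^{(2)}$, with $\beta$ in a compact subset of $(-\infty,0)\times\Re$. We put $\underline\beta:=\min|\beta^{(1)}|$.
\end{enumerate}
The lower bounds on $R_n$ below thus apply even to tests that know the alternative.

\subsection{A bound for every alternative}

\begin{theorem}\label{ceiling}
Under (OU) and (N), if $T\ge h^{-1/4}$, then for all large $n$,
\begin{align*}
R_n\ge\exp\parens{-Cnh^{5/6}}.
\end{align*}
For $a(x)=2+\sin x$, the same assumptions give $-\log R_n\asymp nh^{5/6}$.
\end{theorem}

\subsection{The one-dimensional simulation model}

Section 4.1 of \citet{NU18} uses $X_0=0$ and
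\begin{align}\label{model}
a(x)=\alpha^{(1)}+\frac{\alpha^{(2)}x^2}{1+x^2}.
\end{align}

\begin{theorem}\label{three}
Assume (OU) and (N), with $a$ given by \eqref{model} and $\alpha^{(1)},\alpha^{(2)}>0$. Whenever $h\to0$ and $T\to\infty$,
\begin{align*}
-\log R_n\asymp
\begin{cases}
nh^{5/6}&\text{if }T\le h^{-1/12},\\
h^{-1/4}&\text{if }h^{-1/12}\le T\le h^{-3/20},\\
nh^{9/10}&\text{if }T\ge h^{-3/20}.
\end{cases}
\end{align*}
If $T\ge h^{-1/4}$, then
\begin{align*}
-\log R_n\sim\frac{5}{6(\alpha^{(1)}+\alpha^{(2)})}\parens{\frac98(\alpha^{(2)})^2\,\underline\beta^6\sqrt J}^{1/5}nh^{9/10}.
\end{align*}
\end{theorem}

\begin{remark}
The lower bounds on $R_n$ come from two kinds of latent path. In the first regime, the path stays within a distance of order $h^{1/12}$ from the origin, where $a'=0$. In the other two, it travels to a distance of order $h^{-1/20}$, where $a$ is almost flat, and stays there against the drift. The journey costs $h^{-1/4}$ and the stay costs $Th^{-1/10}$, up to constants.

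For $h=n^{-\gamma}$, the transitions are at $\gamma=12/13$ and $\gamma=20/23$. All three regimes are compatible with the sampling condition of \citet{NU18}. Their simulation has $\gamma=0.7$, which lies in the range $\gamma\le4/5$ of the exact formula.
\end{remark}

\section{Conclusion}

Under (A1)--(A3) and (N), we reduced the optimal total error in a scalar diffusion-plus-noise model to a Feynman--Kac functional, and for long horizons to a ground state energy. For the Ornstein-Uhlenbeck test, this shows how far the consistency theorems of \citet{NU18} can be strengthened by any procedure. The results concern the sum of the two errors, not the power at a fixed level. Exact constants for $T<h^{-1/4}$, higher dimensions and noise with infinite Fisher information remain outside our theorems, except that the class (N2) contains such noise laws.

\section{Proof}

Constants may depend on $\delta$, $L$ and $r$ unless we say otherwise, and all statements are for large $n$. We first collect three groups of facts.

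\paragraph{Potentials.} For $W\in\{U,U^b\}$, put $W_r(x):=\min\{W(x),r/\eta\}+rx^2$. By (A1) and (A2), $x^2\le C(1+U^b)$ and $U\le C(x^2+\eta^{-1})$. Together with Jensen's inequality, this gives
\begin{align}\label{compare}
U\le CU_r,\qquad U_r\le C(1+U),\qquad F(a,KW)\le KF(a,W)\quad(K\ge1),
\end{align}
the last for any potential $W$. The derivatives of $\sqrt U$ and $\sqrt{U^b}$ are bounded by $C(|x|+\eta^{-1/2})$ almost everywhere. Hence $\sqrt{U_r}$ and $\sqrt{U^b_r}$ are $C\eta^{-1/2}$-Lipschitz.

\paragraph{Removal of the drift.} Let $\E^a$ refer to the model in which $X=G_a(w)$. By Girsanov's theorem and It\^o's formula, the model with drift $b$ has the density
\begin{align*}
D=\exp\parens{\int_0^{w_T}\mu(u)\dop u-\frac12\int_0^T(\mu^2+\mu')(w_t)\dop t},\qquad\mu:=\parens{\frac ba-\frac{a'}2}\circ G_a .
\end{align*}
Here $\frac12(\mu^2+\mu')\circ G_a^{-1}=b^2/(2a^2)+O(1+|b|)$, and (A2) gives $-C(1+u^2)\le\int_0^u\mu\le C$. Therefore
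\begin{align}\label{girsanov}
-CT-CX_T^2-(1+\delta)\int_0^T\frac{b^2}{2a^2}(X_t)\dop t\le\log D\le CT-(1-\delta)\int_0^T\frac{b^2}{2a^2}(X_t)\dop t .
\end{align}

\paragraph{Blocks.} We work under $\E^a$ and call $x_j:=X_{j\Delta}$, $j\le k$, the skeleton. Its transition density is
\begin{align}\label{kernel}
\sfp_a(x,y)=\frac{1}{a(y)\sqrt{2\pi\Delta}}\exp\parens{-\frac1{2\Delta}\Big(\int_x^y\frac{\dop u}{a(u)}\Big)^2}.
\end{align}
We write $\sfp_0,\sfp_1$ for the joint densities of the skeleton with $a=a_0,a_1$. Put
\begin{align*}
z_j:=\frac{x_{j+1}-x_j}{\sqrt\Delta},\quad e_j:=\Delta+\min\{z_j^2,\Delta z_j^4\},\quad
\omega_j:=\sup_{t\le\Delta}|w_{j\Delta+t}-w_{j\Delta}|,\quad\Omega:=\sum_j\omega_j^2 .
\end{align*}
The $\omega_j/\sqrt\Delta$ are independent with Gaussian tails. Thus, for each fixed $K$,
\begin{align}\label{omega}
\E^ae^{K\Omega}\le e^{C(K)T}.
\end{align}
If $\sqrt W$ is $C\eta^{-1/2}$-Lipschitz on the range of $X$, then
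\begin{align}\label{riemann}
\text{each of }\int_0^TW(X_t)\dop t\text{ and }\Delta\sum_jW(x_j)\text{ is at most }(1+\delta)\times\text{the other}+C\Omega .
\end{align}

The bridges of $w$ over the blocks are i.i.d.\ and independent of the skeleton. Let $B_j$, with law $N(0,\Sigma)$, be the $j$-th bridge at the observation times. Taylor's formula for $G_a$ gives
\begin{align}\label{residual}
X_{(jp+i)h}-x_j-\frac ip(x_{j+1}-x_j)=a(x_j)B_j^{(i)}+\rho_j^{(i)},\qquad|\rho_j^{(i)}|\le C(\omega_j\wedge\omega_j^2).
\end{align}
Since $p\asymp1/\Delta$, we have
\begin{align}\label{rho}
\E^a\left[\norm{\rho_j}^2+p(\omega_j^2\wedge\omega_j^4)+\omega_j^2\ \middle|\ \text{skeleton}\right]\le Ce_j .
\end{align}
The non-zero eigenvalues of $\Sigma$ are $\mu_l=h/(4\sin^2(\pi l/2p))$, $l<p$. Its eigenvectors are sine vectors with entries $O(p^{-1/2})$. We shall use
\begin{align}\label{spectrum}
\mu_l\le\frac C{l^2},\qquad\mu_l\to\frac{L^2}{J\pi^2l^2},\qquad\int_0^\infty\frac{\dop u}{(s^2+u^2)^2}=\frac{\pi}{4s^3}.
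\end{align}

\begin{lemma}\label{upper}
For suitable $L$ and $r$, the total error of the test in Section \ref{test} is at most
\begin{align*}
\exp\parens{C(T+\log(1/h))-(1-9\delta)\inf_{\vartheta\in\Xi}\min_iF(a_i,U_r)}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian block.} Interlacing gives $\mu_{l+2}\le\nu_l\le\mu_l$. The entries of $\Sigma$ and of $I-\Pi$ are $O(1/p)$, so those of $g_l=\nu_l^{-1}\Pi\Sigma g_l$ are $O(p^{-1/2})$. By \eqref{spectrum}, uniformly in $\theta\in[M^{-1/2},M^{1/2}]$ and in the admissible $\Lambda$,
\begin{align*}
\sum_l\gamma_l^2\ge4\theta^6\sum_{l=3}^{L^2+2}\parens{\theta^4+(1+\delta)\pi^2l^2/L^2}^{-2}-o(1).
\end{align*}
The first term on the right is asymptotic to $L/\sqrt{1+\delta}$ as $L\to\infty$. Fix $L$ so that $\sum_l\gamma_l^2\ge L/(1+\delta)$.

Let $Z$ have independent $N(0,(\theta-d)^4\nu_l+\Lambda)$ components, where $\theta-d\in[M^{-1/2},M^{1/2}]$. Write $\Psi=\Psi(Z;\theta,\Lambda)$ and $\mathsf m(d):=\E\Psi$. The properties of $\varsigma$ give
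\begin{align*}
\mathsf m(0)=0,\quad\mathsf m'(0)=-2L,\quad\mathsf m'\le-c,\quad|\mathsf m''|\le C,\quad\E\Psi^2\le2L(1+\delta)^2+C|d| .
\end{align*}
Let $t$ be $d$ clipped to $[-\sqrt r,\sqrt r]$. Then $t\mathsf m(d)\le t\mathsf m(t)\le-2Lt^2+C|t|^3$. For small $r$ we also have $Ct^2|d|\le\delta|t\mathsf m(d)|$. Since $\Psi$ is bounded, for small $r$,
\begin{align}\label{gauss}
\E e^{t\Psi}\le1+(1-\delta)t\mathsf m(d)+L(1+\delta)^2t^2+C|t|^3\le1-(1-6\delta)Lt^2 .
\end{align}

\emph{Step 2: an observed block.} Let $a_0$ be the true coefficient, $\tilde a_0$ a nearest net point, and $a_1=\tilde a_1$ any point of the other net. Under $\E^{a_0}$, let $\mathcal G_j$ be generated by the whole skeleton and by the bridges and noise of the blocks before $j$. Put
\begin{align*}
\chi_j:=(1\wedge e_j)+\parens{1\wedge\big(|\hat x_j-x_j|^2+|\hat\Lambda_j-\Lambda|^2\big)}.
\end{align*}
With $v:=x_j-\hat x_j$ and $\zeta_i:=X_{(jp+i)h}-x_j$,
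\begin{align*}
\psi(Y_{jp+i}-\hat x_j)=\psi(\epsilon_{jp+i}+v)+\psi'(\epsilon_{jp+i}+v)\zeta_i+O(\omega_j\wedge\omega_j^2).
\end{align*}
Sum this against $g_l$, which annihilates constant and linear vectors, and measure errors in $L^2$ given $\mathcal G_j$. Dropping $v$ from the first term costs $O(|v|)$. Replacing $\psi'(\epsilon_{jp+i}+v)$ by its mean, which is bounded and equals $1+O(|v|)$, costs $O(\sqrt{e_j})$. By \eqref{residual} and \eqref{rho},
\begin{align*}
Z_j^{(l)}=a_0(x_j)\langle g_l,B_j\rangle+\sum_ig_l^{(i)}\parens{\psi(\epsilon_{jp+i})-\E\psi(\epsilon_1)}+O_{L^2}(\sqrt{e_j}+|v|).
\end{align*}

The function $e^{t_j\Psi}-1$ and its first three derivatives are bounded by $C|t_j|$. Lindeberg's replacement of the noise terms by Gaussian ones therefore changes its mean by at most $C|t_j|p^{-1/2}$. Next replace $(a_0(x_j),\Lambda)$ by $(\tilde a_0(\hat x_j),\hat\Lambda_j)$ and apply \eqref{gauss}. We get
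\begin{align*}
\E^{a_0}[e^{S_j}\mid\mathcal G_j]\le1-(1-6\delta)Lt_j^2+C|t_j|\sqrt{\chi_j}.
\end{align*}
Moreover, $|t_j|$ differs from $\min\{V(x_j)/4,r\}^{1/2}$ by at most $C\sqrt{\chi_j}$, and $\Delta/\eta\to L$. Young's inequality yields
\begin{align}\label{oneblock}
\E^{a_0}[e^{S_j}\mid\mathcal G_j]\le\exp\parens{-(1-7\delta)\Delta\min\Big\{\frac{V(x_j)}{4\eta},\frac r\eta\Big\}+C\chi_j}.
\end{align}

\emph{Step 3: all blocks.} For $j\ge1$, the two terms of $\chi_j$ are determined at the end of block $j$ and of block $j-1$ respectively. Each lies in $[0,1]$ and has conditional mean $O(\Delta)$ given the past at the start of that block. Iterated conditioning and the Cauchy--Schwarz inequality give $\E^{a_0}\exp(K\sum\chi_j)\le e^{C(K)T}$ for each fixed $K$.

For small $r$ we have $U^b_r\le(1+\delta)b^2/(2a_0^2)+C$. Use \eqref{girsanov} and \eqref{riemann}, and then H\"older's inequality with exponents $1/(1-\delta)$ and $1/\delta$ together with \eqref{omega}. Under the true model,
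\begin{align*}
P(S\ge0)\le\E^{a_0}[De^{(1-\delta)S}]
&\le e^{CT}\parens{\E^{a_0}\exp\Big(S-C\sum_j\chi_j-(1-7\delta)\Delta\sum_jU_r^b(x_j)\Big)}^{1-\delta}\\
&\le e^{CT}\parens{\E^{a_0}\exp\Big(-(1-7\delta)\Delta\sum_jU_r(x_j)\Big)}^{1-\delta}.
\end{align*}
The last step is \eqref{oneblock}, iterated given the skeleton. One more use of \eqref{riemann}, \eqref{omega} and H\"older's inequality bounds this by $\exp(CT-(1-9\delta)F(a_0,U_r))$.

Exchanging $\tilde a_0$ and $\tilde a_1$ changes the sign of $S$, so the same argument applies under $H_1$. A union bound over the nets completes the proof.
\end{proof}

The next two lemmas bound the error of every test from below. We reveal the skeleton to the statistician, a device that goes back to \citet{GJ01}.

\begin{lemma}\label{overlap}
Fix $\delta$ and $L$. There are $v,K>0$ such that, for every $\vartheta\in\Xi$,
\begin{align*}
R_n^{1/(1+\delta)}\ge e^{-CT}\int_{\Re^k}(\sfp_0\wedge\sfp_1)\exp\parens{-\Delta\sum_jc_jU(x_j)-K\sum_je_j-Kx_k^2}\dop x ,
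\end{align*}
where $c_j:=1+\delta$ if $\eta U(x_j)\le v$, and $c_j:=K$ otherwise.
\end{lemma}

\begin{proof}
We take the noise density to be $f$, which satisfies (N1) in both cases.

\emph{Step 1: product densities.} For densities $u_0,u_1$, call $\int u_0\wedge u_1$ their overlap, and put
\begin{align*}
\sfH:=1-\int\sqrt{u_0u_1},\qquad\mathsf A:=-\log(1-\sfH),\qquad\sfT:=\int\frac{|u_1-u_0|^3}{(u_0+u_1)^2}.
\end{align*}
Both $\sfH$ and $\sfT$ are $f$-divergences, so they decrease under Markov kernels. The overlap of products is at least the product of the overlaps. By Le Cam's inequality, it is also at least $\frac12\exp(-2\sum\mathsf A_j)$. If all $\sfH_j\le1/2$, it is at least
\begin{align}\label{product}
\exp\parens{-\sum\mathsf A_j-C\sum\sfT_j-C\Big(\sum\mathsf A_j\Big)^{1/2}}
\end{align}
with an absolute constant $C$. To see this, let $\ell=\sum\ell_j$ be the log-likelihood ratio, and let $\bar\E$ refer to the normalised geometric mean of the two product densities. The overlap equals $e^{-\sum\mathsf A_j}\bar\E e^{-|\ell|/2}$. The pointwise bounds
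\begin{align*}
\Big|\sqrt{u_0u_1}\log\frac{u_1}{u_0}-(u_1-u_0)\Big|\le C\frac{|u_1-u_0|^3}{(u_0+u_1)^2},\qquad
\sqrt{u_0u_1}\log^2\frac{u_1}{u_0}\le4(\sqrt{u_1}-\sqrt{u_0})^2
\end{align*}
give $|\bar\E\ell_j|\le C\sfT_j$ and $\bar\E\ell_j^2\le C\mathsf A_j$. Independence and Jensen's inequality prove \eqref{product}.

We also need the inequality
\begin{align}\label{triangle}
\sfT(u_0,u_1)\le C\parens{\sfT(u_0',u_1')+\sfH(u_0,u_0')+\sfH(u_1,u_1')}.
\end{align}
In terms of square roots $q_i=\sqrt{u_i}$, the integrand of $\sfT$ is comparable to $|q_1-q_0|^3/(q_0+q_1)$. Put $q_*:=|q_0-q_0'|+|q_1-q_1'|$. If $|q_1-q_0|\le2q_*$, this expression is at most $4q_*^2$. Otherwise it is at most $12$ times its value at $(q_0',q_1')$. This proves \eqref{triangle}.

\emph{Step 2: one block.} Condition on the skeleton and subtract its linear interpolation from the data. Under $\E^{a_i}$ the blocks are then independent. We omit the index $j$ and evaluate $a_i$ and $V$ at $x_j$. By \eqref{residual}, a block has the density $u_i$ of $a_iB+\rho+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is the noise vector and $\rho$ depends on $i$.

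Let $\zeta,\zeta'$ be coupled random vectors independent of $\boldsymbol\epsilon$. Joint concavity of the affinity, (N1) and Jensen's inequality show that the laws of $\zeta+\boldsymbol\epsilon$ and $\zeta'+\boldsymbol\epsilon$ satisfy $\sfH\le\mathsf A\le M\E\norm{\zeta-\zeta'}^2$.

Write $B=B'+B''$, where $B'$ is the projection on the first $m$ eigenvectors of $\Sigma$. Let $u_i'$ be the density of $a_iB'+a_0B''+\boldsymbol\epsilon$. By \eqref{rho} and \eqref{spectrum}, with $C$ independent of $m$,
\begin{align}\label{crude}
\mathsf A(u_0,u_1)\le C(V+e),\qquad\sfH(u_i,u_i')\le C(e+V/m).
\end{align}
The densities $u_i'$ arise from the $m$-dimensional Gaussian laws of $a_iB'$ through a common kernel. Hence $\sfT(u_0',u_1')\le C(m)V^{3/2}$.

Let $\mathcal I_n(s)$ be the Fisher information about $s$ in $sB'+\boldsymbol\epsilon$. We claim that, for fixed $m$ and uniformly in $s\in[M^{-1},M]$,
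\begin{align}\label{fisher}
\mathcal I_n(s)\le\sum_{l\le m}\frac{2s^2}{(s^2+\pi^2l^2/L^2)^2}+o(1)\le\frac{L}{2s}+o(1).
\end{align}
It suffices to argue along sequences $s_n\to s$. Let $\mathbf u\in\Re^m$ be the coordinates of $s_nB'$, and let $\dot\ell_n(\mathbf u)$ be the score for $s$ of their Gaussian law. Then $\mathcal I_n(s_n)$ equals $\E\dot\ell_n^2$ minus the quadratic Bayes risk of estimating $\dot\ell_n(\mathbf u)$ from $s_nB'+\boldsymbol\epsilon$.

Given $\mathbf u$, this is a linear regression with orthonormal regressors whose entries tend to zero uniformly, and with errors of finite Fisher information $J$. Such a model is locally asymptotically normal, with limit experiment $N(\mathbf u,J^{-1}I_m)$ \citep[Chapter VI]{HS67}. By Le Cam's third lemma, along a subsequence the Bayes estimators converge in law on $[-\infty,\infty]$ under every $\mathbf u$. By the asymptotic representation theorem, their limit laws are those of one randomised estimator in the limit experiment \citep[Chapter 9]{vdV98}. The prior densities and the functions $\dot\ell_n$ converge pointwise. Fatou's lemma thus shows that the lower limit of the Bayes risks is at least the Bayes risk in the limit experiment.

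It follows that $\limsup\mathcal I_n(s_n)$ is at most the information in independent variables $N(0,s^2\lim\mu_l+1/J)$, $l\le m$. With \eqref{spectrum}, this is \eqref{fisher}. Since $B''$ is independent of $B'$, we obtain
\begin{align}\label{sharp}
\sfH(u_0',u_1')\le\frac18\parens{\int_{a_0}^{a_1}\sqrt{\mathcal I_n(s)}\,\dop s}^2\le(1+o(1))\frac{LV}4\le(1+o(1))\frac{\Delta V}{4\eta}.
\end{align}

\emph{Step 3: all blocks.} Call block $j$ good if $\eta U(x_j)\le v$ and $e_j\le v$. Given $\delta'>0$, choose $m$ large and then $v$ small. By \eqref{triangle}, \eqref{crude}, \eqref{sharp} and the triangle inequality for $\sqrt\sfH$, good blocks satisfy
\begin{align*}
\sfH_j\le\frac12,\qquad\mathsf A_j\le(1+\delta')\frac{\Delta V(x_j)}{4\eta}+Ce_j,\qquad\sfT_j\le\delta'\frac{\Delta V(x_j)}{4\eta}+Ce_j .
\end{align*}
Apply \eqref{product} to the good blocks, and Le Cam's inequality with \eqref{crude} to the others. Note that $V(x_j)\le4e_j$ if $\eta U(x_j)\le v<e_j$, and that $\sum e_j\ge T$. For small $\delta'$ and large $K$, the conditional overlap is therefore at least
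\begin{align}\label{conditional}
\exp\parens{-\Delta\sum_jc_j\frac{V(x_j)}{4\eta}-K\sum_je_j}.
\end{align}

It remains to restore the drift. In block $j$,
\begin{align*}
|b/a_i|(X_t)\le|b/a_i|(x_j)+C(1+|x_j|)\omega_j,\qquad|b(X_t)|\le|b(x_j)|+C\omega_j .
\end{align*}
If $\eta U(x_j)\le v$, then $\Delta x_j^2\le C$ and $a_0(x_j)/a_1(x_j)=1+O(\sqrt v)$, and we use the first bound. Otherwise we use the second. Apply \eqref{girsanov} with $\delta/4$ in place of $\delta$. After decreasing $v$ and increasing $K$, we get for both $i$
\begin{align*}
\log D\ge-CT-C\Omega-A,\qquad A:=\Delta\sum_jc_jU^b(x_j)+Kx_k^2 .
\end{align*}
By H\"older's inequality and \eqref{omega}, a test $\varphi$ with total error $R$ satisfies
\begin{align*}
\E^{a_0}[\varphi e^{-A}]+\E^{a_1}[(1-\varphi)e^{-A}]\le e^{CT}R^{1/(1+\delta)}.
\end{align*}
The observation $Y_0$ is independent of the rest and has the same law in both models. Hence the left side is at least the integral of $(\sfp_0\wedge\sfp_1)e^{-A}$ times \eqref{conditional}.
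\end{proof}

\begin{lemma}\label{skeleton}
Fix $K$, and suppose one of the following:
\begin{enumerate}
\item[(a)] $I=\Re$, and $\kappa>0$ is small enough;
\item[(b)] $I=I_n$ is an interval with $|I_n|+\sup_{I_n}V\to0$, and $\kappa>0$ is any fixed number.
\end{enumerate}
Then for skeletons of $k'\le k$ steps started at any point of $I$, and any function $A\ge0$ of the skeleton,
\begin{align*}
\int_{I^{k'}}(\sfp_0\wedge\sfp_1)e^{-A-K\sum e_j}\ge e^{-CT}\parens{\int_{I^{k'}}\sfp_0\,e^{-A-C_\kappa\sum V(x_j)}}^{1+1/\kappa}.
\end{align*}
The constant $C_\kappa$ depends only on $\kappa$ and $M$.
\end{lemma}

\begin{proof}
Consider one step from $x\in I$ to $y$, and put $\ell:=\log(\sfp_{a_0}/\sfp_{a_1})(x,y)$. By \eqref{kernel},
\begin{align*}
|\ell|\le C\parens{\sqrt{V(x)}+(1\wedge|y-x|)}(1+z^2).
\end{align*}
Under either kernel, $|z|$ is at most $M$ times the modulus of a standard normal variable. We have $\E^{a_0}e^{-\ell}=1$ and, pointwise,
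\begin{align*}
e^{2\kappa\ell}1_I(y)-1+2\kappa(e^{-\ell}-1)\le C_\kappa\ell^2\parens{e^{2\kappa|\ell|}1_I(y)+e^{-\ell}}.
\end{align*}
In case (b), $|\ell|+e\le o(1)(1+z^2)$ for $y\in I$. In case (a), $|\ell|+e\le C(1+z^2)$ and $\kappa$ is small. In both cases it follows that
\begin{align*}
\E^{a_0}[e^{2\kappa\ell}1_I]\le1+C_\kappa(V(x)+\Delta),\qquad\E^{a_0}[\exp(2\kappa Ke)1_I]\le1+C\Delta .
\end{align*}
The Cauchy--Schwarz inequality and iteration over the steps give
\begin{align*}
\int_{I^{k'}}\sfp_0\,\parens{1+(\sfp_0/\sfp_1)^\kappa}\exp\parens{\kappa K\sum e_j-C_\kappa\sum V(x_j)}\le e^{CT}.
\end{align*}
Since $\sfp_0\wedge\sfp_1=\sfp_0/(1\vee(\sfp_0/\sfp_1))$, H\"older's inequality with exponents $1+1/\kappa$ and $1+\kappa$ proves the claim.
\end{proof}

The last lemma contains the spectral estimates. Part (ii) is the IMS localisation used in semiclassical analysis \citep{S83}.

\begin{lemma}\label{spectral}
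\begin{enumerate}
\item[(i)] $F(a,W)\ge(T-2)\lambda(a,W)-CT$.
\item[(ii)] Let $\bar\lambda_n\to\infty$ and $\eta\bar\lambda_n\to0$. Let $W$ be $U$ or $U_r$, and suppose that $\cQ(a_i,W;\phi)\le2\bar\lambda_n$. Then there is a function $\tilde\phi$, supported in an interval $I$ of length $\bar\lambda_n^{-1/4}$, such that, uniformly in $\vartheta$,
\begin{align*}
\sup_Ix^2\le C\bar\lambda_n,\qquad\sup_I\eta U\to0,\qquad\cQ(a_0,U;\tilde\phi)\le\cQ(a_i,W;\phi)+o(\bar\lambda_n).
\end{align*}
\item[(iii)] If $\{W<\eta^{-1/3}\}$ has measure at most $K\eta^{1/6}$ in every unit interval, then $\lambda(a,W)\ge c(K)\eta^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\lambda=\lambda(a,W)$ and $u=T\sqrt{2\lambda}$. Drop the potential during $[0,1]$, and use the $L^2$ norm of the Feynman--Kac semigroup on the event $\{|w_T|\le u\}$. This gives
\begin{align*}
e^{-F(a,W)}\le P(|w_T|>u)+\sqrt{2u}\,e^{-(T-1)\lambda}\le(2+\sqrt{2u})e^{-(T-1)\lambda}\le e^{CT-(T-2)\lambda}.
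\end{align*}

(ii) Multiply $\phi$ by the translates of a smooth bump of width $\bar\lambda_n^{-1/4}$. Integrate the numerator and the denominator of $\cQ$ over the translation. The cross term vanishes, so some product $\tilde\phi$ has $\cQ(a_i,W;\tilde\phi)\le\cQ(a_i,W;\phi)+C\bar\lambda_n^{1/2}$.

Its interval $I$ contains a point where $W\le3\bar\lambda_n$. Since $\eta\bar\lambda_n\to0$, also $U\le3\bar\lambda_n$ there. Hence $x^2\le C\bar\lambda_n$ and $V\le C(\eta\bar\lambda_n+|I|^2)$ on $I$. On this interval it follows that $\eta U\to0$, $U\le W$ and $a_0/a_1\to1$, which gives the last inequality.

(iii) Partition the line into intervals $I$ of length $2K\eta^{1/6}$. For $x,y\in I$ we have $\phi(x)^2\le2\phi(y)^2+2|I|\int_I(\phi')^2$. Average over those $y$ with $W(y)\ge\eta^{-1/3}$, which fill at least half of $I$. This gives
\begin{align*}
\int_I\phi^2\le C\eta^{1/3}\int_I\parens{(\phi')^2+W\phi^2},
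\end{align*}
and we sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
The left inequality follows from Lemma \ref{upper} and \eqref{compare}.

For the right one, fix $\vartheta$, $\delta$ and $L$. Lemmas \ref{overlap} and \ref{skeleton}(a), together with \eqref{compare} and \eqref{riemann}, give a constant $K$ with
\begin{align*}
R_n\ge e^{-CT}\parens{\E^{a_0}\exp\Big(-K\int_0^TU(X_t)\dop t-K\Omega-Kw_T^2\Big)}^{C}.
\end{align*}
The stochastic exponential of $2K\int w\,\dop w$ shows that $\E\exp(Kw_T^2-2K^2\int_0^Tw_t^2\dop t)\le e^{KT}$. Combine this with \eqref{omega} in H\"older's inequality for three factors. The expectation in the last display is then at least
\begin{align*}
e^{-CT}\parens{\E^{a_0}\exp\Big(-\frac13\int_0^T\big(KU(X_t)+2K^2w_t^2\big)\dop t\Big)}^3 .
\end{align*}
Since $w_t^2\le C(1+U(X_t))$, we obtain $-\log R_n\le C(F(a_0,U)+T)$ from \eqref{compare}. The roles of $a_0$ and $a_1$ can be exchanged, and $\vartheta$ is arbitrary.
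\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Lemma \ref{spectral}(ii) with $\bar\lambda_n=\lambda_n$ gives $\inf_\vartheta\min_i\lambda(a_i,U_r)\ge(1-o(1))\lambda_n$. By Lemmas \ref{upper} and \ref{spectral}(i),
\begin{align*}
-\log R_n\ge(1-9\delta-o(1))T\lambda_n
\end{align*}
for every small $\delta$. For the converse we prove a slightly more general statement. If $T\ge h^{-1/4}$, $\lambda_n\le\bar\lambda_n$, $\bar\lambda_n\to\infty$ and $\eta\bar\lambda_n\to0$, then
\begin{align}\label{converse}
-\log R_n\le(1+o(1))T\bar\lambda_n .
\end{align}

Lemma \ref{spectral}(ii) provides $\vartheta$, an interval $I$, and $\phi$ supported in $I$ with $\cQ(a_0,U;\phi)\le(1+o(1))\bar\lambda_n$. Fix $\delta$, put $\kappa=1/\delta$, and take $L\ge4C_\kappa/\delta$. Then $C_\kappa V\le\delta\Delta U$. We restrict the integral in Lemma \ref{overlap} to skeletons that travel to $I$ and then stay there.

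\emph{The journey.} Put $k_0:=\lceil\Delta^{-1/2}\sup_I|x|\rceil$. Then $k_0\Delta\to0$, and
\begin{align*}
k_0\le C\bar\lambda_n^{1/2}h^{-1/4}=o(T\bar\lambda_n).
\end{align*}
For $x_{k_0}=y\in I$, require $|x_j-jy/k_0|\le\sqrt\Delta$ for $0<j<k_0$. In each such step, $|z_j|\le3$, both transition densities are at least $c\Delta^{-1/2}$, and $\Delta U(x_j)+e_j\le C$. The integral over $x_1,\ldots,x_{k_0-1}$ is therefore at least $e^{-Ck_0}$.

\emph{The stay.} On $I$ we have $c_j=1+\delta$ and $x_k^2\le C\bar\lambda_n$. Put $T':=T-k_0\Delta$, and let $\E_y^{a_0}$ refer to the reference process started at $y$. Lemmas \ref{overlap} and \ref{skeleton}(b) give
\begin{align*}
R_n^{1/(1+\delta)}\ge e^{-o(T\bar\lambda_n)}\int_I\parens{\E_y^{a_0}\Big[e^{-(1+2\delta)\Delta\sum_{j<k-k_0}U(x_j)};\ X_{[0,T']}\subset I\Big]}^{1+\delta}\dop y .
\end{align*}
The function $\sqrt U$ is $C\eta^{-1/2}$-Lipschitz on $I$. By \eqref{riemann}, \eqref{omega} and H\"older's inequality, the inner expectation is at least $e^{-CT}g(y)^{(1+\delta)(1+2\delta)}$, where
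\begin{align*}
g(y):=\E_y^{a_0}\Big[e^{-\int_0^{T'}U(X_t)\dop t};\ X_{[0,T']}\subset I\Big].
\end{align*}

Let $\mathcal H$ be the Dirichlet operator on $L^2(I,\dop x/a_0)$ with Rayleigh quotient $\cQ(a_0,U;\cdot)$, and normalise $\phi$ in this space. Then $\norm\phi_\infty^2\le2\norm\phi_2\norm{\phi'}_2\le C\bar\lambda_n^{1/2}$. Jensen's inequality for the spectral measure of $\phi$ gives
\begin{align*}
\norm\phi_\infty^2\int_I\frac{g}{a_0}\ge\langle\phi,e^{-T'\mathcal H}\phi\rangle\ge e^{-T\cQ(a_0,U;\phi)} .
\end{align*}
Since $|I|\le1$, we also have $\int_Ig^q\ge(\int_Ig)^q$ for $q\ge1$. Altogether,
\begin{align*}
-\log R_n\le\parens{(1+\delta)^3(1+2\delta)+o(1)}T\bar\lambda_n .
\end{align*}
Letting $\delta\to0$ proves \eqref{converse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ceiling}]
Since $a$ is bounded, the mean value theorem gives $z\in[0,\eta^{-1/6}]$ with $|a'(z)|\le M\eta^{1/6}$. Take $\sigma=a(z)$. For $|x-z|\le\eta^{1/6}$ we have $|a(x)-\sigma|\le C\eta^{1/3}$, and hence $U(x)\le C\eta^{-1/3}$. A tent function on this interval shows that $\lambda_n\le C\eta^{-1/3}$. Now \eqref{converse} proves the first claim, because $T\eta^{-1/3}\asymp nh^{5/6}$.

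Next, suppose that $a'$ and $a''$ have no common zero in a compact interval. Cover it by finitely many intervals on which $|a'|\ge c$ or $|a''|\ge c$. Within the compact interval, uniformly in $\sigma$,
\begin{align}\label{sublevel}
\mathrm{Leb}\{U<\eta^{-1/3}\}\le\mathrm{Leb}\{|a-\sigma|\le C\eta^{1/3}\}\le C\eta^{1/6}.
\end{align}
For $a=2+\sin x$, this holds in every unit interval with the same constant. Lemma \ref{spectral}(iii) and (i) give $F_n\ge cT\eta^{-1/3}$, and Theorem \ref{order} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Put $a_\infty:=\alpha^{(1)}+\alpha^{(2)}$. We have $|a'(x)|\sim2\alpha^{(2)}|x|^{-3}$ as $|x|\to\infty$, and $a'$ and $a''$ have no common zero. By \eqref{sublevel} and Lemma \ref{spectral}(iii), for each fixed $K$ and $i=0,1$,
\begin{align}\label{inside}
\lambda\parens{a_i,\,U+\eta^{-1}1_{\{|x|>K\}}}\ge c(K)\eta^{-1/3}.
\end{align}

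\emph{Step 1: the energy.} For $A,B>0$, the harmonic oscillator satisfies
\begin{align}\label{harmonic}
\inf_\phi\frac{\int(A(\phi')^2+Bx^2\phi^2)}{\int\phi^2}=\sqrt{AB}.
\end{align}
With $A=a_\infty^2/2$ and $B=(2\alpha^{(2)}z^{-3})^2/(16a_\infty\eta)$, this leads us to define, for $z>0$,
\begin{align*}
\mathcal E(z):=\frac{\underline\beta^2z^2}{2a_\infty^2}+\frac{\alpha^{(2)}}{z^3}\sqrt{\frac{a_\infty}{8\eta}} .
\end{align*}
Its minimiser $z_*$ and its minimum $\lambda_n^*$ are given by
\begin{align*}
z_*^{10}=\frac{9(\alpha^{(2)})^2a_\infty^5}{8\underline\beta^4\eta},\qquad
\lambda_n^*=\frac5{6a_\infty}\parens{\frac{9(\alpha^{(2)})^2\underline\beta^6}{8\eta}}^{1/5}.
\end{align*}
We show that $\lambda_n\sim\lambda_n^*$.

For the upper bound, take $\sigma=a(z_*)$, a drift with $|\beta^{(1)}|=\underline\beta$, and $\phi(x)=\phi_0(z_*(x-z_*))$ with a fixed compactly supported $\phi_0$. On the support of $\phi$,
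\begin{align*}
U(x)=(1+o(1))\parens{\frac{\underline\beta^2z_*^2}{2a_\infty^2}+\frac{a'(z_*)^2(x-z_*)^2}{16a_\infty\eta}}.
\end{align*}
Since $\eta z_*^{10}$ is constant, the rescaled oscillator problem does not depend on $n$. Optimising $\phi_0$ gives $\lambda_n\le(1+o(1))\lambda_n^*$.

For the lower bound, apply Lemma \ref{spectral}(ii) with $\bar\lambda_n=\lambda_n^*$. We obtain $\sigma$, $b$, and a function $\phi$ supported in a shrinking interval $I$, with $\cQ(\sigma,U;\phi)\le\lambda_n+o(\lambda_n^*)$ and $\sup_IV\to0$. Since $\lambda_n^*=o(\eta^{-1/3})$, \eqref{inside} forces the centre $z$ of $I$ to satisfy $|z|\to\infty$. Hence $\sigma\to a_\infty$.

Let $x_*$ minimise $|a-\sigma|$ on $I$. The function $a$ is monotone on $I$, so
\begin{align*}
|a(x)-\sigma|\ge(1-o(1))|a'(z)||x-x_*|\qquad(x\in I).
\end{align*}
By \eqref{harmonic}, $\cQ(\sigma,U;\phi)\ge(1-o(1))\mathcal E(|z|)\ge(1-o(1))\lambda_n^*$. Thus $\lambda_n\sim\lambda_n^*$, and Theorem \ref{exact} gives the exact formula.

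\emph{Step 2: upper bound on $F_n$.} We use tubes around a deterministic path, as in \citet{CS81}. Let $\xi$ be absolutely continuous with $\xi_0=0$, and let $u\in(0,1]$. The Cameron--Martin formula, Jensen's inequality and the Brownian small ball estimate give
\begin{align*}
P\Big(\sup_{t\le T}|\sigma w_t-\xi_t|\le u\Big)\ge\exp\parens{-C\int_0^T\dot\xi_t^2\dop t-\frac{CT}{u^2}}.
\end{align*}
First take $\sigma=\alpha^{(1)}$, $\xi=0$ and $u=\eta^{1/6}$. In this tube $U\le C\eta^{-1/3}$, so $F_n\le CT\eta^{-1/3}$.

Next take $z=\eta^{-1/10}$, $\sigma=a(z)$ and $u=1/z$. Let $\dot\xi=\eta^{-1/2}/(1+\xi^2)$ until $\xi$ reaches $z$, which takes time $o(1)$, and let $\xi$ stay at $z$ afterwards. Then $\int\dot\xi^2\le\frac\pi2\eta^{-1/2}$. In the tube, $U\le C(z^2+\dot\xi^2)$ during the journey, and $U\le C(z^2+z^{-8}/\eta)\le Cz^2$ afterwards. Together, the two tubes give
\begin{align}\label{rate}
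F_n\le C\min\{T\eta^{-1/3},\ \eta^{-1/2}+T\eta^{-1/5}\}.
\end{align}

\emph{Step 3: lower bound on $F_n$.} The quotients $\cQ(a_0,U;\cdot)$ and $\cQ(a_1,U;\cdot)$ are comparable. Step 1 and Lemma \ref{spectral}(i) therefore give $F_n\ge cT\eta^{-1/5}$.

For every $\sigma$, we have $U\ge c/\eta$ on at least one of the sets $\{1\le|x|\le2\}$ and $\{3\le|x|\le4\}$. A path that leaves $[-4,4]$ must reach the midpoint of a component of that set and then leave the component. For this, $w$ must move by at least $1/(2M)$. By the strong Markov property and the Laplace transform of the Brownian exit time, such paths contribute at most $2\exp(-c\eta^{-1/2})$ to $e^{-F(a_i,U)}$.

By \eqref{inside} and Lemma \ref{spectral}(i), the paths that stay in $[-4,4]$ contribute at most $\exp(-cT\eta^{-1/3})$. Hence
\begin{align*}
F_n\ge c\parens{T\eta^{-1/5}+\min\{T\eta^{-1/3},\eta^{-1/2}\}},
\end{align*}
which matches \eqref{rate}. Finally, $\eta\asymp h^{1/2}$ and $T+\log(1/h)=o(F_n)$, so Theorem \ref{order} yields the three regimes.
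\end{proof}

\end{document}
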